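# Forgetting and Rehearsal: Square-Root Regret from a Greedy Supervisor in Tabular and Smooth Identifiable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In Follow the Improving Teacher (FIT), a reactive learner collects all the data and imitates a model-based planner trained on that data. The existing analysis assumes that the planner converges to a good policy, but a planner that is greedy for its model need not do so. We study two changes that involve neither confidence bounds nor posterior sampling: the supervisor periodically discards its data, and the learner replaces them by rerunning its own past policies. With exact planning and a schedule tuned to the number $N$ of rollouts, we prove two bounds on regret against the optimal policy. In every MDP with $S$ states, $A$ actions and horizon $H$, regret is $\tilde O(S^4H^7\sqrt{AN})$ if the model contains one optimistic pseudo-observation per step, state and action. For smoothly parameterized dynamics with Gaussian noise, a least-squares model gives regret $\tilde O(\sqrt N)$. This second bound requires a learner that can fit the planner's policies and an initial policy, run $\tilde O(\sqrt N)$ times, that identifies the parameter. The tabular algorithm needs both changes: without either one, its regret on a two-armed bandit can be $N/\mathrm{polylog}\,N$.

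## 1. Introduction

Model-based planners use data efficiently but are often too slow to control a system in real time. Balakrishna et al. (2019a) proposed FIT to avoid this cost. A fast learner acts, a supervisor fits a model to the learner's rollouts, and the supervisor labels the visited states afterwards.

Their analysis compares the learner with the final supervisor, so it does not show that either performs well. The conference version (Balakrishna et al., 2019b) states that improvement on the learner's data is an assumption, and defers its study. We ask when this loop provably produces an improving supervisor.

The obstacle is an asymmetry in greedy planning. An overestimated policy is recommended, tried and corrected. An underestimated policy is abandoned, so the error persists. The usual remedy is to make the planner quantify its uncertainty.

FIT allows another remedy, because its past policies are cheap to execute. Suppose the supervisor discards its data and the learner reruns those policies. The new model has the precision accumulated so far, but its error is drawn afresh. If the optimal policy can be badly underestimated, it will soon be overestimated. That attracts new data, and later rehearsals preserve the gain in precision.

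This paper makes three contributions, all assuming exact planning:

1. A $\tilde O(S^4H^7\sqrt{AN})$ regret bound in all tabular MDPs, without coverage or gap assumptions, for a greedy supervisor with one optimistic pseudo-observation per step, state and action.
2. A $\tilde O(\sqrt N)$ bound for smooth Gaussian dynamics, given an identifying initial policy and a learner that can fit the supervisor. It uses no optimism, and the planner may depend discontinuously on the model.
3. Nearly linear lower bounds for the tabular algorithm when either change is removed.

## 2. Related Work

### 2.1. On-Policy Imitation Learning

DAgger (Ross et al., 2011) reduces imitation of a fixed supervisor to online learning. Balakrishna et al. (2019a;b) allow the supervisor to converge over time. Dual policy iteration (Sun et al., 2018) alternates local model-based improvement with imitation. We bound cumulative regret against the optimal policy, counting every rollout used to train either party.

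### 2.2. Greedy Model-Based Reinforcement Learning

Greedy adaptive control can settle on a wrong model (Borkar & Varaiya, 1979). Positive results use structure such as diverse contexts (Bastani et al., 2021) or exogenous randomness (Liang et al., 2026). With scheduled exploration, greedy control has square-root regret when its loss is quadratic in the model error (Simchowitz & Foster, 2020; Szpruch et al., 2021). When the loss is linear in that error, the bound of Szpruch et al. has order $N^{2/3}$. Theorem 2 needs no quadratic relation.

Our pseudo-observation follows the optimistic initial model of Szita & Lőrincz (2008), whose guarantee needs a fictitious reward that grows with the desired accuracy. Ours is fixed, and acts like a bonus of order $1/k$ after $k$ samples. Kolter & Ng (2009) show that such bonuses alone do not ensure near-optimality.

### 2.3. Exploration from Sampling Noise

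The closest idea we know is that of Immorlica et al. (2020), who obtain near-optimal bandit regret from myopic agents by showing them different parts of the history. Subsampling (Baransi et al., 2014) and bootstrapping with pseudo-rewards (Kveton et al., 2019) also exploit variation in bandit data. In MDPs, Russo (2019) injects calibrated noise so that estimates are optimistic with constant probability. We use the same principle, with the noise supplied by the environment.

Policy-cover methods (Agarwal et al., 2020) rerun old policies, but explore through explicit bonuses. To our knowledge, forgetting and rehearsal have not previously been shown to give square-root regret for a greedy planner in general tabular MDPs.

We borrow count doubling from Jaksch et al. (2010), loss-triggered refitting from Xiong et al. (2024), and the $(1+1/H)$ error recursion from Azar et al. (2017).

## 3. Greedy Supervisor Framework and Analysis

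### 3.1. Definitions

1. **Task:** A rollout takes $H$ steps from a fixed initial state, with rewards in $[0,1]$. Policies may depend on the step. The expected return of $\pi$ is $J(\pi)$. Fix a deterministic optimal policy $\pi^\star$, with return $J^\star$ and value function $V^\star$.
2. **Supervisor:** The supervisor keeps a buffer of transitions and a model fitted to it. Let $\hat J_i$ denote return in the model held during rollout $i$. The supervisor is *greedy*: its policy $\psi_i$ is a deterministic optimal policy for that model, with ties broken by a fixed rule. It provides labels and never acts.
3. **Learner:** The learner executes $\pi_i$ in rollout $i$. Its updates use only states and labels.
4. **Regret:**
$$\mathrm{Regret}_N=\sum_{i=1}^N\big(J^\star-J(\pi_i)\big).$$

### 3.2. Assumptions

The **tabular setting** is as follows.

1. **System:** There are $S$ states and $A$ actions. Each triple $z=(h,s,a)$ generates a reward and a next state from an arbitrary unknown joint law.
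2. **Model:** At $z$, the model uses the first $k=k(z)$ buffered samples $(y_j,s'_j)$, plus one pseudo-observation that ends the rollout with payoff $2H$:
$$\hat Q(z)=\frac{2H+\sum_{j\le k}\big(y_j+\hat V_{h+1}(s'_j)\big)}{k+1},\qquad \hat V_h(s)=\max_a\hat Q(h,s,a),\qquad \hat V_{H+1}=0.$$
A full fit sets every $k(z)$ to its buffer count. Afterwards, $k(z)$ is reset to the buffer count whenever that count reaches $2k(z)+1$. We call this a *refit*.
3. **Learner:** The learner is a table holding the latest label for each step and state. It is initialized arbitrarily.

The **smooth setting** has a constant $G\ge1$ and the following properties.

1. **System:** States lie in $\mathbb R^S$, and actions lie in a Euclidean set of diameter at most $G$. The dynamics are $s'=f_{\theta^\star}(s,a)+w$, with independent $w\sim\mathcal N(0,I)$, $\theta^\star\in\mathbb R^d$ and $|\theta^\star|\le1$. On $|\theta|\le2$, the map $\theta\mapsto f_\theta(s,a)$ is $C^2$, and its first two derivatives have operator norm at most $G$. The reward function is known. Both the reward and $f_\theta$ are $G$-Lipschitz in $a$. Every model has an optimal policy.
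2. **Identification:** For a given policy $\pi_0$, a known $\kappa\ge1$ and all $|\theta|\le2$,
$$\mathbb E_{\pi_0}\sum_h|f_\theta(s_h,a_h)-f_{\theta^\star}(s_h,a_h)|^2\ge|\theta-\theta^\star|^2/\kappa .$$
3. **Model:** The supervisor fits by least squares over $|\theta|\le2$. It refits after a rollout if its sum of squared residuals exceeds the minimum by more than $110\beta$, with $\beta$ defined in Theorem 2.
4. **Learner:** The learner produces deterministic policies and may be told when the model changes. Over any consecutive labelled rollouts with the same model and policy $\psi$, its total loss $\sum_{i,h}|\pi_i(s_{i,h})-\psi(s_{i,h})|^2$ is at most $\rho$.

For example, if the planner's policies lie in a finite class $\Pi$, plurality vote over the consistent policies gives $\rho=G^2H\log_2|\Pi|$.

### 3.3. Regret Analysis

Algorithm 1, stated in Section 4, proceeds in rounds. Given an integer $M$, round $r$ has
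$$n_r=2^{\lfloor(r-1)/M\rfloor}$$
labelled rollouts. These are preceded by a rehearsal of past policies and by $m_r$ rollouts of $\pi_0$. Fix $\delta\in(0,1)$.

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ such that the following holds in the tabular setting. Let*
$$L=C_0\log(2SAHN/\delta),\qquad M=\lceil C_1S^2H^3L^2\rceil,\qquad m_r=0.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}_N\le C\,S^4H^7L^{7/2}\sqrt{AN}.$$

For fixed $S$ and $H$, this matches the $\Omega(\sqrt{AN})$ bandit lower bound for $N\ge A$ (Auer et al., 2002) up to logarithms.

**Theorem 2.** *There are constants $C_0,C_1,C_2,C$, depending only on $G$, such that the following holds in the smooth setting. Let*
$$L=C_0\log(2SdH\kappa N/\delta),\quad \beta=dL+H,\quad M=\lceil C_1dL\rceil,\quad m_r=\big\lceil C_2\kappa^2H\beta^3\sqrt{Mn_r}\big\rceil.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
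$$\mathrm{Regret}_N\le C\,\kappa^2H^2\beta^{7/2}\sqrt{(1+\rho)N}.$$

Both theorems are proved in the appendix. The proofs also show that the supervisor improves: its policies in round $r$ have average suboptimality $\tilde O(n_r^{-1/2})$.

## 4. FIT with Forgetting and Rehearsal

The inner loop below is FIT. Only the first three lines of each round are new.

**Algorithm 1** FIT with Forgetting and Rehearsal

```
Require: schedules (n_r), (m_r); an empty list of policies
for r = 1, 2, ... (stop after N rollouts in total) do
    Forget:   empty the supervisor's buffer
    Rehearse: roll out each entry of the list once, and π_0 m_r times
    Put these transitions in the buffer and fit the model
    Follow:   repeat n_r times
        Roll out the learner's current policy and append it to the list
        Label the visited states with the current ψ; update the learner
        Add the transitions to the buffer; refit if required
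end for
```

The list keeps repeated entries. We call the rollouts of the inner loop *labelled*. Rehearsals need no labels, but they count toward regret.

The analysis tracks the model's error on the optimal policy,
$$X_i=\hat J_i(\pi^\star)-J^\star .$$
Greediness and the optimality of $\pi^\star$ give
$$X_i\le\hat J_i(\psi_i)-J(\pi_i),\qquad J^\star-J(\pi_i)\le\big[\hat J_i(\psi_i)-J(\pi_i)\big]-X_i. \tag{1}$$

The bracketed term is small on average, because the learner tests what the supervisor recommends. By the first inequality, a large positive $X_i$ must therefore be removed by a refit. Rehearsal retains the precision gained, so this happens in few rounds. Fresh data make the error sufficiently two-sided that large negative values are then excluded too. The second inequality turns this into a regret bound.

## 5. Ablations

We examine the two changes analytically. Let $R\le M(1+\log_2N)$ be the number of rounds begun within $N$ rollouts.

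**Theorem 3.** *Take $S=H=1$, $A=2$, $m_r=0$ and any $M$, with the tabular supervisor and learner. There is an absolute constant $c>0$ such that:*

*(a) Without rehearsal, whether or not the supervisor forgets, some instance has $\mathbb E\,\mathrm{Regret}_N\ge c(N-15R)$.*

*(b) With rehearsal but without forgetting, some instance has $\mathbb E\,\mathrm{Regret}_N\ge cR^{-3/2}(N-15R)$.*

The proof is in the appendix. With the schedule of Theorem 1 and fixed $\delta$, $R$ is polylogarithmic in $N$. Part (a) shows that the pseudo-observation does not explain Theorem 1 by itself. Part (b) shows that letting the supervisor keep its old data raises worst-case regret from nearly $\sqrt N$ to nearly $N$.

## 6. Conclusion

In the two settings studied, a greedy supervisor that never acts can lead a reactive learner to square-root regret, and the supervisor's improvement can be proved.

Several limits remain. The dependence on $S$ and $H$ is much worse than that of optimistic algorithms. The tabular supervisor retains a weak form of optimism through its pseudo-observation. The smooth result needs identifiability and a learner that fits the supervisor. Both results assume exact planning and a correctly specified model.

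## 7. Appendix

### 7.1. Conventions and Concentration Inequalities

*Stage* $j$ consists of the $M$ rounds with $n_r=2^j$. We extend the run to the end of the stage containing rollout $N$. Its length remains polynomial in $N$, $L$ and the problem parameters.

"With high probability" means with failure probability at most $\eta$, a sufficiently small inverse polynomial in this length, the size parameters and $1/\delta$. For events concerning one round, this holds conditionally on the earlier rounds. Taking $C_0$ large provides all the union bounds below. The symbol $\lesssim$ hides absolute constants, which may depend on $G$ in Section 7.4.

Besides Bernstein's inequality, we use three standard facts.

**(P1)** If $Y_i\in[0,b]$ are adapted, with conditional means $\bar Y_i$, then with probability at least $1-2e^{-x}$,
$$\sum Y_i\le2\sum\bar Y_i+bx,\qquad \sum\bar Y_i\le2\sum Y_i+2bx.$$

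**(P2)** Let $\xi_t$ be a martingale starting at zero, with conditionally Gaussian increments and predictable variance $q_t$. For $\gamma>0$, with probability at least $1-\eta$, all $t$ satisfy
$$\xi_t^2\le(q_t+\gamma^2)\log\frac{q_t+\gamma^2}{\gamma^2\eta^2}$$
(Abbasi-Yadkori et al., 2011).

**(P3)** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has mean $I$. For $t\le1$, the sum is within $t$ of $I$ in operator norm with probability at least $1-2de^{-t^2/(3b)}$ (Tropp, 2012).

### 7.2. A Common Reduction

Let $I_r$ be the set of labelled rollouts in round $r$, and let $X^{(r)}$ be the value of $X_i$ at the first of them.

**Lemma 1.** *Let $K\ge H$, $\Lambda\ge1$ and $\varepsilon_r=K/\sqrt{n_r}$. Let $u_r\ge0$ be nonincreasing and determined before round $r$. Suppose that*

**(C1)** *whenever $u_r>\varepsilon_r$, we have $\Pr(X^{(r)}>\varepsilon_r\mid\text{earlier rounds})\ge p$.*

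*Suppose also that, with probability at least $1-\delta/2$:*

**(C2)** *$\sum_{i\in I_r}[\hat J_i(\psi_i)-J(\pi_i)]\le K\sqrt{n_r}$ for every $r$;*

**(C3)** *$X_i\ge-\Lambda(u_r+\varepsilon_r)$ for every $r$ and $i\in I_r$;*

**(C4)** *$X_i$ is constant on $I_r$ in all but $D$ rounds.*

*If $M\ge8(D+L)/p$, then with probability at least $1-\delta$,*
$$\mathrm{Regret}_N\lesssim\Lambda KM\sqrt N+HN_0,$$
*where $N_0$ counts the scheduled rollouts of $\pi_0$ among the first $N$.*

*Proof.* If $X_i$ is constant on $I_r$, then (1) and (C2) give $X^{(r)}\le\varepsilon_r$. Hence $X^{(r)}>\varepsilon_r$ in at most $D$ rounds.

By (C1), the event $\{u_r\le\varepsilon_r\}\cup\{X^{(r)}>\varepsilon_r\}$ has conditional probability at least $p$. By a Chernoff bound, it occurs at least $Mp/2>D$ times in a given stage, except with probability $e^{-L}$. Every stage therefore contains a round with $u_r\le\varepsilon_r$. Monotonicity gives $u_r\le\sqrt2\,\varepsilon_r$ throughout the next stage.

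Now (1), (C2) and (C3) yield
$$\sum_{i\in I_r}\big(J^\star-J(\pi_i)\big)\le4\Lambda K\sqrt{n_r}. \tag{2}$$
In stage $0$ this holds because $n_r=1$ and $K\ge H$.

The regret of rehearsing the list equals the total regret of the earlier labelled rollouts. Apart from $\pi_0$, a round in stage $j$ thus costs $O(M\Lambda K2^{j/2})$. If $j_*$ is the last stage, the total is $O(M^2\Lambda K2^{j_*/2})$.

If $j_*\ge1$, stage $j_*-1$ contains at least $2^{j_*-1}M(M+1)/2$ rollouts. Hence
$$M^22^{j_*}\le4N, \tag{3}$$
which gives the claim. If $j_*=0$, the regret apart from $\pi_0$ is at most $H\min(N,M^2)\le KM\sqrt N$. $\square$

### 7.3. Proof of Theorem 1

All model values lie in $[0,3H]$. Let $\sigma_z^2$ be the variance of $y+V^\star_{h+1}(s')$ at $z$, and let $Q^\star(z)$ be its mean.

With high probability, for every $z$ and $k\ge1$, the first $k$ samples at $z$ in a round satisfy
$$\Big|\frac1k\sum_{j\le k}\big(y_j+V^\star_{h+1}(s'_j)\big)-Q^\star(z)\Big|\le\sigma_z\sqrt{\frac Lk}+\frac{HL}k, \tag{4}$$
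$$|\hat P_k(s'\mid z)-P(s'\mid z)|\le\sqrt{\frac{P(s'\mid z)L}k}+\frac Lk\quad\text{for all }s'. \tag{5}$$
Here $\hat P_k$ is the empirical transition law. The empirical mean reward is also within $\sqrt{L/k}$ of its expectation.

Let $\nu_r(z)$ be the expected number of visits to $z$ in rehearsal $r$, given the past. It is the sum of the conditional visit probabilities over all earlier labelled rollouts, so it is nondecreasing in $r$. By (P1), with high probability the rehearsal count $k_z$ satisfies
$$\nu_r(z)/2-L\le k_z\le2\nu_r(z)+L. \tag{6}$$

**Condition (C2).** By (5) and the reward bound,
$$\big|\hat Q(z)-\mathbb E[y+\hat V_{h+1}(s')\mid z]\big|\lesssim b(z):=H\min\Big\{1,\sqrt{\tfrac{SL}{k(z)+1}}\Big\}.$$
Call a labelled rollout a *mistake* if one of its actions differs from the label. Telescoping $\hat V$ up to the first disagreement gives
$$\hat J_i(\psi_i)-J(\pi_i)\lesssim\mathbb E_{\pi_i}\Big[H\,\mathbf 1\{\text{mistake}\}+\sum_hb(z_h)\Big].$$

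The number $k(z)+1$ exceeds half of one plus the buffer count. So the realized sum of $b(z_h)$ over $I_r$ is $O(H^2S\sqrt{ALn_r})$.

A round has $O(SAHL)$ refits. Between refits, each mistake corrects one of the $SH$ table entries. Hence a round has $O(S^2AH^2L)$ mistakes. By (P1) and the trivial bound $3Hn_r$,
$$\sum_{i\in I_r}[\hat J_i(\psi_i)-J(\pi_i)]\lesssim H^2S\sqrt{ALn_r}+\min\{Hn_r,\;H^3S^2AL\}\lesssim H^2S\sqrt{ALn_r}.$$
Thus (C2) holds with $K$ a constant multiple of $H^2S\sqrt{AL}$.

**Condition (C4).** Let $\mathcal Z$ be the set of the $SH$ triples $(h,s,\pi^\star_h(s))$. Within a round, $X_i$ changes only when some $z\in\mathcal Z$ is refitted.

By (P1), over every interval of labelled rollouts, the number of visits to $z$ is at most $L$ plus twice the sum of the conditional visit probabilities. A refit requires a visit. So only $O(L)$ rounds with $\nu_r(z)<8L$ refit $z$.

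If $\nu_r(z)\ge8L$, then by (6) a refit requires at least $3\nu_r(z)/8$ visits during $I_r$. This forces $\nu_{r+1}(z)\ge\frac98\nu_r(z)$, which can happen only $O(L)$ times. Hence $D\lesssim SHL$.

**Condition (C3).** All remaining sums over $z$ run over $\mathcal Z$. Let $\mu_z$ be the probability that $\pi^\star$ visits $z$, and put $w_z=\nu_r(z)+L$.

Let $e_h(s)\le3H$ be the absolute error of the model's value of $\pi^\star$ at $(h,s)$. Equation (5) implies $\hat P_k\le(1+1/H)P+2HL/k$ entrywise. Together with (4), this gives
$$e_h(s)\le\Big(1+\frac1H\Big)\mathbb E[e_{h+1}(s')\mid z]+O\Big(\sigma_z\sqrt{\frac L{k(z)+L}}+\frac{SH^2L}{k(z)+L}\Big).$$
For $k(z)<L$, the same bound follows from $e_h\le3H$.

By (6), $k(z)+L\ge w_z/3$ throughout $I_r$. Unrolling the recursion gives, for an absolute constant $C'$,
$$|X_i|\le W_r:=C'\Big(\sqrt L\sum_z\frac{\mu_z\sigma_z}{\sqrt{w_z}}+SH^2L\sum_z\frac{\mu_z}{w_z}\Big),\qquad i\in I_r. \tag{7}$$
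The envelope $W_r$ is nonincreasing and determined before round $r$. We will take $u_r$ proportional to it.

**Condition (C1).** Condition on the earlier rounds. Write $X=X^{(r)}$ and $x=\mathbb E\max(X,0)$. We show that $W_r$ cannot be much larger than $x$.

Let $\hat\mu_z$ be the probability that $\pi^\star$ visits $z$ in the model fitted after rehearsal. Write $V^\star_z=V^\star_h(s)=Q^\star(z)$. Telescoping $V^\star$ in that model gives the exact identity
$$X=Y+\sum_z\hat\mu_z\zeta_z,$$
where
$$Y=\sum_z\hat\mu_z\frac{2H-V^\star_z}{k_z+1},\qquad \zeta_z=\frac{\sum_{j\le k_z}\big(y_j+V^\star_{h+1}(s'_j)-V^\star_z\big)}{k_z+1}.$$
The model's probability of ending through a pseudo-observation is $\tau=\sum_z\hat\mu_z/(k_z+1)$, and $Y\ge H\tau$.

The rehearsed policies are fixed in advance, so we may reveal all their rollouts together, one step at a time. Once the states and actions at step $h$ are revealed, $\hat\mu_z$ and $k_z$ are known for the triples of that step. The samples at those triples are then independent, with their true laws. Thus the terms $\hat\mu_z\zeta_z$, ordered by step, are martingale differences.

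It follows that $\mathbb EX=\mathbb EY\ge0$. Hence $\mathbb EY\le x$, $\mathbb E|X|\le2x$ and $\mathbb E|X-Y|\le3x$. The $L^1$ norm of a martingale difference is at most twice that of the final sum. Therefore
$$\mathbb E\tau\le x/H,\qquad \mathbb E|\hat\mu_z\zeta_z|\le6x\quad\text{for each }z. \tag{8}$$

Next we compare $\hat\mu$ with $\mu$. The conditional mean of a model transition probability is $k_z/(k_z+1)$ times the true one. Induction on the step gives $\mathbb E\hat\mu_z\le\mu_z$. At each step, the total expected deficit is at most $\mathbb E\tau$.

Let $a_z=\mathbb E[\hat\mu_z\mathbf 1\{(6)\text{ holds at }z\}]$ and $x'=x+SH\eta$. Under (6), $k_z+1\le2w_z$. Thus $a_z\le\mu_z$, and (8) gives
$$\sum_z(\mu_z-a_z)\le x',\qquad \sum_z\frac{a_z}{w_z}\le\frac{2x}H,\qquad \sum_z\frac{\mu_z}{w_z}\le3x'. \tag{9}$$

Let $B$ be a sum of $k$ independent centered variables, each bounded by $H$ and of variance $\sigma^2$. Then $\mathbb EB^4\le3k^2\sigma^4+H^2k\sigma^2$. Hölder's inequality gives $\mathbb E|B|\ge(\mathbb EB^2)^{3/2}/(\mathbb EB^4)^{1/2}$, which is at least $\sigma\sqrt k/2$ when $\sigma\sqrt k\ge H$. In all cases,
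$$\sigma\sqrt k\le2\mathbb E|B|+H.$$

Under (6), we also have $\sqrt{w_z}\lesssim\sqrt{k_z}+\sqrt L$. On that event, conditionally on what is known before the samples at $z$ are revealed,
$$\frac{\sigma_z}{\sqrt{w_z}}\lesssim\mathbb E\big[|\zeta_z|\mid k_z\big]+\frac{H\sqrt L}{w_z}.$$
Multiply by $\hat\mu_z$ and the indicator of (6), take expectations, and sum. By (8), (9) and $\sigma_z\le H$,
$$\sum_z\frac{\mu_z\sigma_z}{\sqrt{w_z}}\lesssim SHx+\sqrt L\,x+Hx'. \tag{10}$$

Substituting (9) and (10) into (7) gives $W_r\le\Lambda_0x'$, with $1\le\Lambda_0\lesssim SH^2L$. Set $\Lambda=4\Lambda_0$ and $u_r=W_r/\Lambda$. Then (7) gives (C3).

We have $X\le W_r$ except with probability $\eta$, and $X\le3H$ always. Since $\eta$ is small,
$$\frac{W_r}{\Lambda_0}\le x'\le2\varepsilon_r+W_r\Pr(X>\varepsilon_r).$$
If $u_r>\varepsilon_r$, then $2\varepsilon_r<W_r/(2\Lambda_0)$, and so $\Pr(X>\varepsilon_r)\ge1/(2\Lambda_0)$. This is (C1).

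Finally, $8(D+L)/p\lesssim S^2H^3L^2$. Lemma 1 applies with $N_0=0$, and $\Lambda KM\lesssim S^4H^7L^{7/2}\sqrt A$. $\square$

### 7.4. Proof of Theorem 2

Put $\lambda=m_r/\kappa$ and $\Delta=\theta-\theta^\star$. Let $\Phi(s,a)$ be the Jacobian of $f_\theta(s,a)$ in $\theta$ at $\theta^\star$, and define
$$e_\theta=f_\theta-f_{\theta^\star},\qquad l_\theta=\Phi\Delta.$$
With sums taken over the current buffer, write
$$\|q\|^2=\sum|q(s,a)|^2,\quad\langle w,q\rangle=\sum w^\top q(s,a),\quad F=\sum\Phi^\top\Phi,\quad Z=\sum\Phi^\top w.$$
We use $|v|_F^2=v^\top Fv$, so that $\|l_\theta\|=|\Delta|_F$.

Let $F_0$ be the value of $F$ after rehearsal, and let $\Sigma_r$ be its mean given the earlier rounds. The matrices $\Sigma_r$ are nondecreasing. Letting $\theta\to\theta^\star$ in the identification assumption gives $\Sigma_r\succeq\lambda I$.

We first fix a small constant $c_0$, then a large $C_2$, and finally $C_0$. With high probability, the following hold after rehearsal and throughout $I_r$, for all $|\theta|\le2$:
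$$|\langle w,q\rangle|\le\sqrt\beta\,\|q\|+c_0\qquad\text{for }q\in\{e_\theta,\ l_\theta,\ e_\theta-l_\theta\}, \tag{11}$$
$$\|e_\theta\|^2\ge\lambda|\Delta|^2/3-1, \tag{12}$$
$$\|\Sigma_r^{-1/2}F_0\Sigma_r^{-1/2}-I\|_{\rm op}\le c_0/\sqrt\beta. \tag{13}$$

For (11), apply (P2) on a net of inverse-polynomial mesh. Its log-cardinality is a small multiple of $dL$. For (12), apply (P1) on the same net to the rollouts of $\pi_0$, each of which contributes at most $G^2H|\Delta|^2$. Both bounds extend off the net, because the functions are Lipschitz in $\theta$ and the noise is polynomially bounded with high probability. Equation (13) is (P3) with $b=G^2H/\lambda$.

**Linearization.** The sum of squared residuals at $\theta$, minus that at $\theta^\star$, is
$$\mathcal R(\theta)=\|e_\theta\|^2-2\langle w,e_\theta\rangle.$$
By (11),
$$\tfrac12\|e_\theta\|^2-3\beta\le\mathcal R(\theta)\le2\|e_\theta\|^2+3\beta.$$
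Hence $\min\mathcal R\in[-3\beta,0]$, and:

- a newly fitted model has $\|e_\theta\|^2\le6\beta$;
- a model that is retained has $\|e_\theta\|^2\le226\beta$;
- a model that triggers a refit has $\|e_\theta\|^2\ge52\beta$.

By (12), every model used in the round has $|\Delta|^2\lesssim\beta/\lambda$. The buffer holds at most $2Mn_r+m_r$ rollouts. For any $\theta$ with $|\Delta|^2\lesssim\beta/\lambda$, Taylor's theorem gives
$$\|e_\theta-l_\theta\|^2\lesssim H(2Mn_r+m_r)\frac{\beta^2}{\lambda^2}\lesssim\frac1{C_2\beta}.$$
For large $C_2$, such $\theta$ therefore satisfy
$$\|e_\theta-l_\theta\|\le c_0/\sqrt\beta. \tag{14}$$

Between the fit of a model and its replacement, $|\Delta|_F^2$ thus at least doubles. So does $\det F$, and each round has $O(dL)$ refits.

**Condition (C2).** Compare the law of the states under $\pi_i$ in the true system with their law under $\psi_i$ in the current model $\theta_i$. The Kullback–Leibler divergence is
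$$\tfrac12\,\mathbb E_{\pi_i}\sum_h\big|f_{\theta^\star}(s_h,\pi_i(s_h))-f_{\theta_i}(s_h,\psi_i(s_h))\big|^2.$$
Pinsker's inequality and the Lipschitz assumptions give
$$|\hat J_i(\psi_i)-J(\pi_i)|\lesssim H\Big(\mathbb E_{\pi_i}\sum_h\big[|e_{\theta_i}(s_h,a_h)|^2+|a_h-\psi_i(s_h)|^2\big]\Big)^{1/2}. \tag{15}$$

One rollout contributes $O(H)$ to the inner sum. Between refits, its realized total is therefore $O(\beta+\rho)$. By (P1) and Cauchy–Schwarz, (C2) holds with $K$ a constant multiple of $H\sqrt{dL(\beta+\rho)}$.

**Condition (C4).** Suppose round $r$ has a refit. Then $F$ has doubled from $F_0$ in some direction, so (13) gives
$$\mathrm{tr}\big(\Sigma_r^{-1}(F-F_0)\big)\ge1/2.$$
Each rollout contributes at most $dG^2H/\lambda\le1/(4L)$ to this trace. By (P1), the conditional means of the contributions sum to at least $1/8$.

These policies all join the next rehearsal. Hence $\mathrm{tr}(\Sigma_r^{-1}(\Sigma_{r+1}-\Sigma_r))\ge1/8$, and $\det\Sigma_{r+1}\ge\frac98\det\Sigma_r$. Thus $D\lesssim dL$.

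**Condition (C3).** Let $j(\theta)$ be the return of the fixed policy $\pi^\star$ in model $\theta$. Along a unit direction $v$, the trajectory log-likelihood $\ell$ has derivatives
$$\ell'=\sum_hw_h^\top\partial_vf_\theta,\qquad \ell''=\sum_h\big(w_h^\top\partial_v^2f_\theta-|\partial_vf_\theta|^2\big),$$
where $w_h$ is the noise under $\theta$. Differentiating under the integral gives
$$|\partial_v^2j|\le H\,\mathbb E_\theta\big[(\ell')^2+|\ell''|\big]\lesssim H^2.$$

Put $g=\nabla j(\theta^\star)$ and $v_r=|g|_{\Sigma_r^{-1}}$, which is nonincreasing. For every model used in round $r$, the Taylor remainder of $j$ is $O(H^2\beta/\lambda)$. For large $C_2$ this is at most $\varepsilon_r$, so
$$|X_i-g^\top\Delta|\le\varepsilon_r. \tag{16}$$
By (13) and (14), $|\Delta|_{\Sigma_r}\lesssim\sqrt\beta$. Hence
$$|X_i|\lesssim\sqrt\beta\,v_r+\varepsilon_r. \tag{17}$$

**Condition (C1).** Consider the buffer just after rehearsal. Let $\hat\Delta$ be the error of the fitted parameter, and put $\Delta^\circ=F_0^{-1}Z$.

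Applying (11) to $l_\theta$ with $|\Delta|=1$ gives $|\Delta^\circ|_{F_0}\lesssim\sqrt\beta$. So $|\Delta^\circ|^2\lesssim\beta/\lambda$, and $\theta^\star+\Delta^\circ$ is feasible. By (11) and (14), both $\Delta=\hat\Delta$ and $\Delta=\Delta^\circ$ satisfy
$$\mathcal R(\theta^\star+\Delta)=|\Delta-\Delta^\circ|_{F_0}^2-|\Delta^\circ|_{F_0}^2+O(c_0).$$
Since $\hat\Delta$ minimizes the left side, $|\hat\Delta-\Delta^\circ|_{F_0}^2\lesssim c_0$. By (13), also $|\Delta^\circ-\Sigma_r^{-1}Z|_{\Sigma_r}\lesssim c_0$. Combining these with (16) gives
$$X^{(r)}\ge\xi-O(\sqrt{c_0})\,v_r-\varepsilon_r,\qquad \xi:=g^\top\Sigma_r^{-1}Z. \tag{18}$$

Given the earlier rounds, $\xi$ is the final value of a centered martingale with conditionally Gaussian increments. Its predictable variance $q=g^\top\Sigma_r^{-1}F_0\Sigma_r^{-1}g$ has mean $v_r^2$. Moreover, $q$ is a sum over independent rollouts of terms at most $G^2Hv_r^2/\lambda\le v_r^2$. Hence $\mathbb Eq^2\le2v_r^4$.

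The Burkholder–Davis–Gundy inequality now gives $\mathbb E\xi^4\le C''v_r^4$ for an absolute constant $C''$, while $\mathbb E\xi^2=v_r^2$. By Hölder's inequality, $\mathbb E\max(\xi,0)=\frac12\mathbb E|\xi|$ is at least an absolute constant times $v_r$. The Paley–Zygmund inequality then gives $\Pr(\xi\ge cv_r)\ge c$ for an absolute $c>0$.

Choose $c_0$ so that the middle term of (18) is at most $cv_r/2$, and set $u_r=cv_r/4$. If $u_r>\varepsilon_r$, then $X^{(r)}>\varepsilon_r$ with probability at least $c-\eta\ge c/2$. This is (C1), and (17) is (C3) with $\Lambda\lesssim\sqrt\beta$.

Lemma 1 therefore applies with $M=\lceil C_1dL\rceil$. By (3), $N_0\lesssim\kappa^2H\beta^3\sqrt{MN}$. If the run ends in stage $0$, the same bound follows from $N_0\le\sqrt{NMm_1}$. Substituting and using $dL\le\beta$ proves the theorem. $\square$

**Improvement of the supervisor.** In the tabular setting, $|J(\pi_i)-J(\psi_i)|$ is at most $H$ times the probability of a mistake. In the smooth setting, it obeys (15) without the model-error term. In both cases its sum over $I_r$ is $O(K\sqrt{n_r})$. By (2), the supervisor's average suboptimality in round $r$ is $O(\Lambda K/\sqrt{n_r})$.

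### 7.5. Proof of Theorem 3

Let arm 1 pay a Bernoulli$(1/2)$ reward, and let arm 2 always pay $1/2-\Delta$. The estimate of arm 2 always exceeds $1/2-\Delta$.

Fix one lifetime of the buffer, and let $y_1,y_2,\dots$ be the successive rewards of arm 1 during it. Define the event
$$\mathcal B_m=\Big\{2+\sum_{j\le k}y_j\le(\tfrac12-\Delta)(k+1)\ \text{ for all }7\le k\le m\Big\}.$$
Whenever the buffer holds between $14$ and $m$ samples of arm 1, the model uses between $7$ and $m$ of them. On $\mathcal B_m$, the label is then arm 2. The learner repeats its previous label. So, while the count is at most $m$, at most $15$ labelled rollouts pull arm 1.

**(a)** Take $\Delta=1/4$ and $m=15$. If the first $15$ rewards are zero, $\mathcal B_m$ holds. Without rehearsal, arm 1 is then pulled at most $15$ times in that lifetime. There are at most $R$ lifetimes, of deterministic lengths summing to $N$. Expected regret is therefore at least $2^{-17}(N-15R)$.

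**(b)** There is a single lifetime. Take $m=15R$ and $\Delta=1/(m+1)$. Each labelled pull is executed at most $R$ times, counting its rehearsals. By induction, on $\mathcal B_m$ the count of arm 1 never exceeds $m$.

The event $\mathcal B_m$ holds if $\sum_{j\le k}(y_j-\frac12)\le-\frac52$ for all $7\le k\le m$. It suffices that the first seven rewards are zero and that the subsequent simple random walk never exceeds its starting value. By the reflection principle, this has probability at least $c'/\sqrt m$ for an absolute $c'>0$. Hence
$$\mathbb E\,\mathrm{Regret}_N\ge\frac{c'(N-15R)}{(m+1)\sqrt m},$$
which gives the claim. $\square$
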